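\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dF}{d_F}
\newcommand{\ddF}{d_{dF}}
\DeclareMathOperator{\dist}{dist}

\title{Factor Three is Optimal for Center and Median Clustering\\ of Polygonal Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(k,\ell)$-center and $(k,\ell)$-median clustering, where $n$ polygonal curves are to be represented under the Fr\'echet distance by $k$ curves with $\ell$ vertices each. We prove that both problems are NP-hard to approximate within any constant factor below $3$, for the continuous and the discrete distance, already for $k=1$ and curves on the real line. This remains true if the algorithm may use $n^{1-\eps}$ centers with $C\ell$ vertices each, for any constant $C$. Under the Exponential Time Hypothesis, beating $3$ requires time almost exponential in $\ell$. For $k=1$, the previous lower bounds for the center ranged from $1.5$ to $2.598$, and no constant lower bound was known for the median. We match our bound in arbitrarily high dimension, for the center with any $k$ and the median with fixed $k$, by a polynomial-time $(3+\eps)$-approximation with $2\ell-2$ vertices. Finally, for time-series under the discrete distance, we show that $\ell^{O(1/\eps)}$ vertices bring the factor down to $2+\eps$.
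\end{abstract}

\section{Introduction}

A long sequence of sensor readings is naturally viewed as a polygonal curve, and the Fr\'echet distance compares such curves regardless of the speed at which they were recorded. A collection of $n$ curves with $m$ vertices in $\RR^d$ is commonly summarized by a few center curves. A center that is as long as the input reproduces its noise and is expensive to use. For this reason \citet{DKS16} introduced $(k,\ell)$-clustering, in which each of the $k$ centers has at most $\ell$ vertices. Approximation schemes are known in this model, but their running-times are exponential in $\ell$.

\citet{MMR19} name two open problems in this area: reducing the dimension of the curves, and clustering them without exponential dependence on the parameters. Their work on the first led to a Johnson--Lindenstrauss lemma for curves \citep{PR23,ELM26}. They avoid the second by using input curves as centers. Sampling then gives a $(2+\eps)$-approximate median, but one with $m$ vertices. The obvious way to obtain a short center is to simplify the sampled curve, and the triangle inequality turns the factor $2$ into $3$. This procedure looks at one curve and ignores all the others. It is natural to expect that an efficient algorithm which combines the curves can do better.

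We show that it cannot, unless $\mathrm P=\mathrm{NP}$. Suppose that one curve with $\ell$ vertices is within distance $1$ of \emph{all} $n$ inputs. By Theorem~\ref{thm:main} it is NP-hard to find a curve with $C\ell$ vertices whose distance is less than $3$ from more than $n^\delta$ of them. Here $C$ and $\delta>0$ are arbitrary constants, and the inputs lie on a line. This one statement covers the center and the median, both variants of the Fr\'echet distance and every dimension. It also covers the usual relaxations by extra centers, extra vertices and outliers.

The reduction rests on the fact that two almost periodic curves can be matched with an offset of several periods. Each input curve chooses one bounded integer offset. By the Chinese remainder theorem, an integer is small exactly if its residues approximately satisfy a linear equation on the circle. Systems of such equations are hard even when all of them can be satisfied with small error. The bound on the number of vertices forces the center to commit to a few values for each variable.

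\textbf{Our contributions} We determine the approximation threshold for clustering with centers of complexity $O(\ell)$.

$1)$ We prove that $(k,\ell)$-center and $(k,\ell)$-median are NP-hard to approximate within $3-\eps$ (Corollary~\ref{cor:hard}). This closes the gap left by \citet{BDG19} and answers, for centers of bounded complexity, a question of \citet{BDS20}.

$2)$ We show that, under the Exponential Time Hypothesis, time $2^{O(\ell^{1-\delta})}(nm)^{O(1)}$ does not suffice to beat $3$ (Corollary~\ref{cor:eth}).

$3)$ We give a simplification algorithm whose running-time is linear in $d$. It yields the matching factor $3+\eps$ in all dimensions, for the center with any $k$ and the median with fixed $k$ (Corollary~\ref{cor:three}).

$4)$ We show that $C\ell$ cannot be replaced by an arbitrary polynomial in $\ell$. On the line, under the discrete distance, $\ell^{O(1/\eps)}$ vertices allow the factor $2+\eps$ (Corollary~\ref{cor:two}).

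\subsection{Related work}

\textbf{Hardness of clustering curves} \citet{DKS16} proved NP-hardness when $k$ is part of the input. For $k=1$, \citet{BDG19} reduced from shortest common supersequence. They showed that the center is hard to approximate below $1.5$ (continuous) and $2$ (discrete) on the line, and below $2.25$ (continuous) and $3\sin(\pi/3)\approx2.598$ (discrete) in the plane. \citet{BDS20}, who also quote a bound of $2$ for the continuous center, proved that the $1$-median is NP-hard and asked for a constant lower bound. For points in $\ell_\infty$ and several centers, \citet{CKL21} proved hardness $2-\eps$ for the median.

\textbf{Algorithms} \citet{BDG19} combined the algorithm of \citet{Gon85} with simplification. This is a $3$-approximation for the center whenever optimal simplifications can be computed, as for the discrete distance \citep{BJW08}. \citet{BDR21} and \citet{CH23} gave approximation schemes for the continuous median whose running-times are exponential in $\ell$ and $d$. The former use centers with $2\ell-2$ vertices. In fixed dimension, simplifications with nearly optimal error and $O(\ell)$ vertices are due to \citet{KKL19} and \citet{CH23}. \citet{DHP26} shorten time-series for $(1+\eps)$-approximate clustering, to a length that is doubly exponential in $\ell$.

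\textbf{Techniques} Proposition~\ref{prop:equations} is the three-query test of \citet{Has01}, with noise that is small instead of rare, and its analysis follows his. Tests with perfect completeness over large domains were studied by \citet{EH05}. Zigzags of nested amplitudes appear in \citet{BDG19}, and in the factor-$3$ lower bound of \citet{BOS19} for computing a single distance. \citet{BFN20} used cyclic shifts to prove hardness of exact averaging under dynamic time warping. Our amplification step is the argument behind the leftover hash lemma \citep{ILL89}. Section~\ref{sec:simplify} uses the enumeration idea of \citet{BHI02}, and Section~\ref{sec:reduce} uses a variant of the arch factorization of \citet{Heb91}.

\section{Hardness of Clustering under the Fr\'echet Distance}
\label{sec:hard}

We first fix the notation. All proofs are given in Appendix~\ref{sec:omitted}.

\begin{definition}[polygonal curve]
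A curve $\tau=(v_1,\dots,v_m)$ is a sequence of vertices in $\RR^d$, and $|\tau|=m$ is its complexity. We identify it with the piecewise linear map $\tau\colon[0,1]\to\RR^d$ that visits the vertices in order. The concatenation $\tau\circ\sigma$ joins the two vertex sequences.
\end{definition}

\begin{definition}[Fr\'echet distances]
The continuous Fr\'echet distance is
\[
\dF(\tau,\sigma)=\inf_h\max_{t\in[0,1]}\|\tau(t)-\sigma(h(t))\|,
\]
where $h$ ranges over the increasing homeomorphisms of $[0,1]$. A traversal is a sequence of index pairs from $(1,1)$ to $(|\tau|,|\sigma|)$ in which each step increases one or both indices by one. The discrete Fr\'echet distance $\ddF(\tau,\sigma)$ is the minimum, over all traversals, of the largest distance between paired vertices.
\end{definition}

We write $\dist$ when a statement applies to both distances. We use the standard facts that both satisfy the triangle inequality, that $\dF\le\ddF$, that both can be computed in polynomial time \citep{AG95}, and that
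\begin{equation}\label{eq:concat}
\dist(\tau\circ\tau',\sigma\circ\sigma')\le\max\{\dist(\tau,\sigma),\dist(\tau',\sigma')\}.
\end{equation}

\begin{definition}[$(k,\ell)$-clustering]
Given a set $T$ of $n$ curves and integers $k,\ell$, we seek curves $c_1,\dots,c_k$ of complexity at most $\ell$. The $(k,\ell)$-center problem minimizes $\max_{\tau\in T}\min_i\dist(\tau,c_i)$. The $(k,\ell)$-median problem minimizes $\sum_{\tau\in T}\min_i\dist(\tau,c_i)$.
\end{definition}

An algorithm that uses extra centers or vertices is always compared with the optimum for $k$ and $\ell$.

Our starting point is the hardness of projection games. Such a game consists of a bipartite graph $(U,W,E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e\colon\Sigma\to\Sigma'$ for every edge $e$. A labeling assigns $a_u\in\Sigma$ to each $u\in U$ and $b_w\in\Sigma'$ to each $w\in W$. It satisfies $e=(u,w)$ if $\pi_e(a_u)=b_w$.

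\begin{theorem}[\citealp{MR10}]\label{thm:mr}
For every constant $\eta>0$, a 3-SAT formula of size $N$ can be transformed in polynomial time into a projection game of size $N^{1+o(1)}$ with alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most an $\eta$-fraction of them.
\end{theorem}

We first pass to equations on the circle $\TT=\RR/\ZZ$. A \emph{circle system} has three disjoint classes of variables $V_1,V_2,V_3$ and a list of equations $X_{x_1}+X_{x_2}+X_{x_3}=b$ with $x_i\in V_i$. Under an assignment of values in $\TT$, the \emph{error} of an equation is the distance in $\TT$ between its two sides.

\begin{proposition}\label{prop:equations}
For every constant integer $q\ge3$, a 3-SAT formula of size $N$ can be transformed in polynomial time into a circle system with $N^{1+o(1)}$ equations, whose right-hand sides are multiples of $1/q$, such that the following holds.
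\begin{enumerate}
\item If the formula is satisfiable, some assignment has error at most $1/q$ in every equation.
\item Otherwise, for every assignment and every integer $1\le J\le q$, at most a $5/J$-fraction of the equations have error at most $1/(2J)$.
\end{enumerate}
\end{proposition}

Next we encode the three values in an equation as the residues of one integer. This gives a problem about placing translates of sets inside one sparse set. From now on $[a,b]$ denotes an interval of integers whenever it indexes positions or blocks.

\begin{proposition}\label{prop:shifts}
For all constants $\eps>0$ and $C\ge1$ there are positive integers $q,R$ with the following property. A 3-SAT formula of size $N$ can be transformed in polynomial time into an integer $L\ge15R$ and sets $A_1,\dots,A_n\subseteq[1,L]$, where $n,L\le N^{1+o(1)}$, such that the following holds.
\begin{enumerate}
\item If the formula is satisfiable, there is $M\subseteq[1,L]$ with $|M|\le L/q$ such that every $A_e$ has a translate $A_e+s\subseteq M$ with $|s|\le R$.
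\item Otherwise, for every $M\subseteq\ZZ$ with $|M|\le CL/q$, at most $\eps n$ indices $e$ admit a translate $A_e+s\subseteq M$ with $|s|\le CR$.
\end{enumerate}
\end{proposition}

We now turn sets into curves on the line. For $a\in\{1,2,3\}$ define the block
\[
Z_a=(\underbrace{a,-a,\;a,-a,\;\dots,\;a,-a}_{q\text{ pairs}},\;12).
\]
In the chain $(0,12),Z_1,Z_2,Z_3$, consecutive blocks are at distance $1$. The inputs use $Z_1$ and $Z_3$, and the intended center uses $(0,12)$ and $Z_2$. Thus $Z_1$ is close to either block of the center, whereas $Z_3$ demands the expensive one. A center that does not pay for the zigzag stays at distance $3$ from $Z_3$. To allow an offset between the block sequences, we let the oscillation grow slowly at the beginning and fade slowly at the end.

\begin{definition}[input curves and intended center]\label{def:curves}
Let $I=[1-R,L+R]$. For $t\in\ZZ$ put $y_t=\max\{0,\,12-\frac1R\min_{i\in I}|t-i|\}$. For $A,M\subseteq[1,L]$, the curves $\tau_A$ and $c_M$ are the concatenations, over $t=1-13R,\dots,L+13R$, of the blocks
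\[
\tau_A^t=\begin{cases}Z_3,&t\in A,\\ Z_1,&t\in I\setminus A,\\ (0,y_t),&t\notin I,\end{cases}
\qquad\qquad
c_M^t=\begin{cases}Z_2,&t\in M,\\ (0,y_t),&t\notin M.\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:complete}
If $A+s\subseteq M$ for some $|s|\le R$, then $\ddF(\tau_A,c_M)\le1$. If $|M|\le L/q$ and $L\ge15R$, then $|c_M|\le8L$.
\end{lemma}

The converse has to hold for arbitrary centers. Say that a curve $c$ on the line \emph{serves} $A$ if $\dF(c,\alpha\circ\tau_A\circ\beta)<3$ for some, possibly empty, sequences $\alpha,\beta$ such that no vertex of $\alpha$ is positive. The sequences $\alpha$ and $\beta$ will allow us to chain several instances.

\begin{lemma}\label{lem:sound}
Let $c$ be a curve on the line with at most $B$ vertices in the open real interval $(-6,0)$. There is a set $M\subseteq\ZZ$ with $|M|\le B/q$ such that every $A$ served by $c$ has a translate $A+s\subseteq M$ with $0\le s\le13R$.
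\end{lemma}

In the unsatisfiable case, a short center can therefore serve only a small constant fraction of the inputs. Chaining instances along a family of hash functions makes this fraction polynomially small and gives our main theorem.

\begin{theorem}\label{thm:main}
Fix $C\ge1$, $\delta>0$ and $d\ge1$. Given a set $T$ of $n$ curves on a coordinate axis of $\RR^d$ and an integer $\ell$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item Some curve $c$ with $|c|\le\ell$ satisfies $\dF(\tau,c)\le\ddF(\tau,c)\le1$ for all $\tau\in T$.
\item Every curve $c$ in $\RR^d$ with $|c|\le C\ell$ satisfies $\ddF(\tau,c)\ge\dF(\tau,c)\ge3$ for all but at most $n^\delta$ curves $\tau\in T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $k,d,C\ge1$ and $\eps\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(3-\eps)$-approximation for $(k,\ell)$-center or $(k,\ell)$-median in $\RR^d$, under $\dF$ or $\ddF$. This holds even if the algorithm may return $kn^{1-\eps}$ centers of complexity $C\ell$.
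\end{corollary}

Before the chaining step, $\ell$ is almost linear in the size of the formula. Recall that under the Exponential Time Hypothesis, 3-SAT on formulas of size $N$ cannot be decided in time $2^{o(N)}$ \citep{IPZ01}.

\begin{corollary}\label{cor:eth}
Fix $k,d,C\ge1$ and $\eps,\delta\in(0,1)$. Under the Exponential Time Hypothesis, none of these problems has a $(3-\eps)$-approximation with $k$ centers of complexity $C\ell$ and running-time $2^{O(\ell^{1-\delta})}(nm)^{O(1)}$.
\end{corollary}

\section{Simplification of High-Dimensional Polygonal Curves}
\label{sec:simplify}

We now show that the factor $3$ is attained in any dimension. Our algorithms shorten single input curves and use the results as centers. The following lemma isolates what they need. Its first part is the algorithm of \citet{BDG19}.

\begin{lemma}\label{lem:cluster}
Suppose that a map $S$ on curves satisfies $\dist(S(\tau),c)\le\gamma\dist(\tau,c)$ for all $\tau$ and all $c$ with $|c|\le\ell$. Using centers of the form $S(\tau)$ with $\tau\in T$, one obtains a $(1+\gamma)$-approximation
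\begin{enumerate}
\item for $(k,\ell)$-center, with $k$ evaluations of $S$ and $nk$ distance computations;
\item for $(k,\ell)$-median, with $n$ evaluations of $S$, $n^2$ distance computations and further time $n^{k+O(1)}$;
\item for $(1,\ell)$-median in expectation, by returning $S(\tau)$ for one uniformly random $\tau\in T$.
\end{enumerate}
\end{lemma}

A simplification with nearly optimal error has $\gamma$ close to $2$. For the continuous distance, the algorithms cited above search grids whose size is exponential in $d$. We replace the grid by the outcomes of all short sequences of gradient steps. Running-times refer to the real RAM.

\begin{theorem}\label{thm:simplify}
Let $\eps\in(0,1]$, $\ell\ge2$, and let $\tau$ be a curve with $m\ge2$ vertices in $\RR^d$. In time $d\,(m/\eps)^{O(1/\eps^2)}$ one can compute a curve $\sigma$ with $|\sigma|\le2\ell-2$ such that $\dF(\tau,\sigma)\le(1+\eps)\dF(\tau,c)$ for every curve $c$ with $|c|\le\ell$.
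\end{theorem}

\begin{corollary}\label{cor:three}
Fix $\eps\in(0,1]$, and let $d$ and $\ell\ge2$ be part of the input. There is a polynomial-time $(3+\eps)$-approximation for $(k,\ell)$-center with arbitrary $k$, and for $(k,\ell)$-median with fixed $k$. The centers have at most $2\ell-2$ vertices under $\dF$ and at most $\ell$ vertices under $\ddF$.
\end{corollary}

Together with Corollary~\ref{cor:hard}, this shows that the threshold of these problems is exactly $3$, in every dimension and for every vertex budget $C\ell$ with constant $C\ge2$. For the median with $k$ as part of the input, our lower bound applies, but we do not prove a matching upper bound.

\section{Complexity Reduction for Time-Series}
\label{sec:reduce}

An unshortened input curve gives the factor $2$, and any center with $O(\ell)$ vertices is stuck at $3$. The loss occurs because simplification erases small zigzags, which may be what keeps a curve close to the unknown optimal center. On the line, polynomially many vertices suffice to keep all zigzags that matter for the discrete distance.

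\begin{theorem}\label{thm:reduce}
Let $\eps\in(0,1]$ and let $\tau$ be a curve on the line. In time polynomial in $|\tau|$, $\ell$ and $1/\eps$ one can compute a curve $\sigma$ with $|\sigma|\le\ell\,(8\ell)^{1+1/\eps}$ such that $\ddF(\sigma,c)\le(1+\eps)\ddF(\tau,c)$ for every curve $c$ on the line with $|c|\le\ell$.
\end{theorem}

The guarantee is one-sided, since $\sigma$ may be closer to $c$ than $\tau$ is. This is all that Lemma~\ref{lem:cluster} requires, so the following is immediate.

\begin{corollary}\label{cor:two}
For curves on the line under $\ddF$, there is a polynomial-time $(2+\eps)$-approximation with centers of complexity $\ell\,(8\ell)^{1+1/\eps}$, for $(k,\ell)$-center with arbitrary $k$ and for $(k,\ell)$-median with fixed $k$.
\end{corollary}

We leave open whether this extends to higher dimensions or to the continuous distance.

\appendix
\section{Omitted material}
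\label{sec:omitted}

\begin{proof}[Proof of Proposition~\ref{prop:equations}]
Apply Theorem~\ref{thm:mr} with $\eta=q^{-4}$. For each $w\in W$ introduce a table $g_w\colon\ZZ_q^{\Sigma'}\to\TT$, and for each $u\in U$ two tables $f_u,f'_u\colon\ZZ_q^{\Sigma}\to\TT$. All tables are \emph{folded}: adding the all-ones vector to the argument adds $1/q$ to the value. We enforce this by using one variable for each orbit of this addition, so that every entry is a variable plus a known multiple of $1/q$. The variables of the tables $g$, $f$ and $f'$ form the three classes.

For every edge $e=(u,w)$ and all $x\in\ZZ_q^{\Sigma'}$, $y\in\ZZ_q^\Sigma$ and $\xi\in\{0,1\}^\Sigma$, we include the equation
\[
g_w(x)+f_u(y)+f'_u(z)=0,\qquad\text{where } z_a=\xi_a-y_a-x_{\pi_e(a)}\text{ for }a\in\Sigma.
\]
Every edge contributes the same constant number of equations.

If a labeling satisfies all edges, let $g_w(x)=x_{b_w}/q$ and $f_u(y)=f'_u(y)=y_{a_u}/q$. These tables are folded, and each left-hand side equals $\xi_{a_u}/q\in\{0,1/q\}$. This proves the first item.

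Now let the formula be unsatisfiable. Fix an assignment, and let $\theta\in\TT$ be the left-hand side of a uniformly random equation. We claim that
\begin{equation}\label{eq:char}
\bigl|\EE\exp(2\pi\mathrm i j\theta)\bigr|\le1/q\qquad\text{for }1\le j<q.
\end{equation}
Fix $j$ and put $\omega=\exp(2\pi\mathrm i/q)$. Let $F_u=\exp(2\pi\mathrm i jf_u)$, and define $F'_u$ and $G_w$ likewise. Expand $F_u(y)=\sum_\alpha\hat F_u(\alpha)\omega^{\alpha\cdot y}$, and similarly the other two. In each expansion the squared moduli of the coefficients sum to $1$. By folding, a coefficient is nonzero only if the entries of its index sum to $j$ modulo $q$. In particular, such an index has nonempty support.

Let $|\alpha|$ be the size of the support of $\alpha$, and define $\pi_e\alpha\in\ZZ_q^{\Sigma'}$ by $(\pi_e\alpha)_b=\sum_{a:\pi_e(a)=b}\alpha_a$. For a fixed edge $e=(u,w)$, orthogonality of characters gives
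\[
\EE_{x,y,\xi}\,[G_w(x)F_u(y)F'_u(z)]=\sum_\alpha\hat G_w(\pi_e\alpha)\hat F_u(\alpha)\hat F'_u(\alpha)\prod_{a\in\Sigma}\frac{1+\omega^{\alpha_a}}2 .
\]
The product has modulus at most $\rho^{|\alpha|}$, where $\rho=\cos(\pi/q)$. For $r\ge1$ we have $r\rho^{2r}\le\sum_{i\ge0}\rho^{2i}=\sin^{-2}(\pi/q)\le q^2$. By the Cauchy--Schwarz inequality, the squared modulus of the sum is therefore at most $q^2Q_e$, where
\[
Q_e=\sum_{\alpha\ne0}|\hat G_w(\pi_e\alpha)|^2\,|\hat F_u(\alpha)|^2/|\alpha| .
\]
Label all vertices of the game independently as follows. Vertex $u$ draws $\alpha$ with probability $|\hat F_u(\alpha)|^2$ and then a uniform element of its support. Vertex $w$ draws $\beta$ with probability $|\hat G_w(\beta)|^2$ and then a uniform element of its support. If $\beta=\pi_e\alpha$, the label of $w$ has a preimage in the support of $\alpha$. So $e$ is satisfied with probability at least $Q_e$, and hence $\EE_eQ_e\le\eta$. It follows that $|\EE\exp(2\pi\mathrm i j\theta)|^2\le q^2\eta=q^{-2}$, which is \eqref{eq:char}.

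Finally let $Y=|\sum_{j=0}^{J-1}\exp(2\pi\mathrm i j\theta)|^2$. By \eqref{eq:char} we have $\EE Y\le J+J^2/q\le2J$. If $\theta$ is within $1/(2J)$ of $0$, then $Y=\sin^2(\pi J\theta)/\sin^2(\pi\theta)\ge4J^2/\pi^2$, with $Y=J^2$ at $\theta=0$. By Markov's inequality this has probability at most $\pi^2/(2J)<5/J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shifts}]
Put $K=60C/\eps$. Choose an odd $q\ge6C$ so large that $J=\lfloor q/(6C)\rfloor$ satisfies $5/J<\eps/(2K^3)$. Take the system of Proposition~\ref{prop:equations}, and let $n$ be its number of equations.

The numbers $p_1=q$, $p_2=q+1$ and $p_3=q+2$ are pairwise coprime. Put $P=p_1p_2p_3$ and $R=3P/q$, so that $R\le CR\le P$. Choose integers $\lambda_i$ with $\sum_i\lambda_iP/p_i=1$. Then $\lambda_i$ is invertible modulo $p_i$. Hence $\varphi_i(r)=\lambda_ir/p_i$ is a bijection from $\ZZ_{p_i}$ onto the multiples of $1/p_i$ in $\TT$, and
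\begin{equation}\label{eq:crt}
\varphi_1(t)+\varphi_2(t)+\varphi_3(t)=t/P\qquad\text{in $\TT$, for all }t\in\ZZ.
\end{equation}

Let $\deg x$ be the number of equations containing the variable $x$, and discard the variables of degree $0$. Give $x$ a \emph{region} of $5P\deg x$ consecutive integers, divided into five equal parts. The middle three parts are its \emph{inner region}, and the middle part is its \emph{core}. The regions tile $[1,L]$, where $L=15Pn\ge15R$. For an equation $e$ of the form $X_{x_1}+X_{x_2}+X_{x_3}=b$, choose an integer $t_e$ with $t_e/P=b$ in $\TT$. This is possible since $q$ divides $P$. Define
\[
A_e=\bigcup_{i=1}^3\{t\text{ in the inner region of }x_i:\ t\equiv t_e\pmod{p_i}\}.
\]
If $|s|\le P$, then the $i$-th part of $A_e+s$ stays inside the region of $x_i$. It also contains every element of the core of $x_i$ that is congruent to $t_e+s$ modulo $p_i$.

Let the formula be satisfiable, and take an assignment with all errors at most $1/q$. Round the value of each $x\in V_i$ to a nearest multiple of $1/p_i$, and write the result as $\varphi_i(r_x)$. All errors are now at most $1/q+3/(2q)\le3/q$. Let $M$ contain, for each $x\in V_i$, the elements of its region that are congruent to $r_x$ modulo $p_i$. Then $|M|\le L/q$. For an equation $e$, the Chinese remainder theorem gives $t$ with $t\equiv r_{x_i}\pmod{p_i}$ for $i=1,2,3$. By \eqref{eq:crt}, the number $(t-t_e)/P$ is within $3/q$ of an integer. After changing $t$ by a multiple of $P$, the shift $s=t-t_e$ satisfies $|s|\le R$, and $A_e+s\subseteq M$.

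Let the formula be unsatisfiable, and let $|M|\le CL/q$. For $x\in V_i$, let $\Lambda_x$ be the set of residues modulo $p_i$ all of whose representatives in the core of $x$ belong to $M$. Each residue has $(P/p_i)\deg x\ge(P/2q)\deg x$ such representatives. Thus
\[
\sum_e\bigl(|\Lambda_{x_1}|+|\Lambda_{x_2}|+|\Lambda_{x_3}|\bigr)=\sum_x|\Lambda_x|\deg x\le\frac{2q|M|}P\le30Cn,
\]
where $x_1,x_2,x_3$ are the variables of $e$. So at most $\eps n/2$ equations contain a variable with $|\Lambda_x|>K$.

Suppose that more than $\eps n$ equations admit $A_e+s\subseteq M$ with $|s|\le CR$. More than $\eps n/2$ of them have three lists of size at most $K$, and these lists contain the respective residues of $t_e+s$. For each $x\in V_i$, draw $r_x$ independently and uniformly from $\Lambda_x$, or arbitrarily if the list is empty, and set $X_x=\varphi_i(r_x)$. Each of the equations just described receives the three residues of $t_e+s$ with probability at least $K^{-3}$. In that case, by \eqref{eq:crt}, its error is at most $|s|/P\le3C/q\le1/(2J)$. So some assignment has error at most $1/(2J)$ on a fraction of at least $\eps/(2K^3)>5/J$ of the equations. This contradicts Proposition~\ref{prop:equations}.
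\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The formulas in Definition~\ref{def:curves} make sense for all $t\in\ZZ$. They give the block $(0,0)$ for $t\le1-13R$ and for $t\ge L+13R$. Adding such blocks only repeats the first or last vertex of a curve, which does not change $\ddF$. By \eqref{eq:concat} it therefore suffices to show $\ddF(\tau_A^t,c_M^{t+s})\le1$ for every $t\in\ZZ$. Note that $|y_t-y_{t+s}|\le|s|/R\le1$.

If $t\in A$, the two blocks are $Z_3$ and $Z_2$, which we match vertex by vertex. If $t\in I\setminus A$, the first block is $Z_1$. The second is either $Z_2$, which we again match vertex by vertex, or $(0,y_{t+s})$ with $y_{t+s}\ge11$. In the latter case we match the whole zigzag with $0$, and $12$ with $y_{t+s}$. If $t\notin I$, then $t+s\notin[1,L]$, so the blocks are $(0,y_t)$ and $(0,y_{t+s})$.

The curve $c_M$ has $L+26R$ blocks, so $|c_M|\le2(L+26R)+2q|M|\le4L+52R\le8L$.
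\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
We define the \emph{rises} $a_1<a_2<\cdots$ of $c$. Let $a_1$ be the first time at which $c\ge9$. Given $a_j$, wait until $c\le3$, and let $a_{j+1}$ be the first later time at which $c\ge9$, if there is one. Put $a_0=0$ and call the open time interval $(a_{j-1},a_j)$ \emph{phase} $j$. Let $M$ be the set of all $j$ such that phase $j$ contains at least $q$ vertices of $c$ with values in $(-6,0)$. The set $M$ depends only on $c$, and $|M|\le B/q$.

Let $c$ serve $A$. Reparameterize $\tau=\alpha\circ\tau_A\circ\beta$ so that $|c-\tau|<3$ at all times. A \emph{peak} is a maximal time interval on which $\tau>6$. There is no peak before $\tau_A$ begins. Within $\tau_A$ there is exactly one peak for each block whose last vertex exceeds $6$, and there are no others.

Every rise lies in a peak, since $c\ge9$ implies $\tau>6$. No peak contains two rises, since $c>3$ throughout a peak. Moreover, the peak of each block $t\in I$ contains a rise. Indeed, $c<3$ at the last negative vertex of this block and $c>9$ at the following vertex $12$. So a rise occurs on the edge between them, and this edge meets no other peak.

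Let $s$ be the number of rises in the peaks of the blocks $t\le0$. There are $13R$ such blocks, so $0\le s\le13R$. Since $[0,L]\subseteq I$, the peak of block $t$ contains $a_{t+s}$ for every $t\in[0,L]$. For $t\in[1,L]$, the zigzag of block $t$ therefore lies in phase $t+s$.

Now let $t\in A$. We have $c>0$ at each vertex $3$ of this zigzag, $c<0$ at each of its $q$ vertices $-3$, and $c>0$ at $a_{t+s}$. So phase $t+s$ contains $q$ distinct maximal intervals on which $c<0$. On each of them, $c$ attains its minimum at a vertex. This minimum exceeds $-6$, because $\tau\ge-3$ during the phase. Hence $t+s\in M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Orthogonal projection onto the axis preserves the complexity of a center and does not increase its distance to curves on the axis. So we may assume $d=1$.

For constants $\eps_0>0$ and $C_0\ge1$, apply Proposition~\ref{prop:shifts} with $\eps_0$ and $13C_0$. Call the resulting sets $A_1,\dots,A_{n_0}$, and put $\ell_0=8L\le N^{1+o(1)}$. Lemmas~\ref{lem:complete} and~\ref{lem:sound} give the following two properties.
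\begin{itemize}
\item[(a)] If the formula is satisfiable, some $c^*$ with $|c^*|\le\ell_0$ has $\ddF(\tau_{A_e},c^*)\le1$ for all $e$.
\item[(b)] Otherwise, every curve with at most $C_0\ell_0$ vertices in $(-6,0)$ serves $A_e$ for at most $\eps_0n_0$ indices $e$.
\end{itemize}

Take $\eps_0=1/4$ and $C_0=2C$. Choose a prime $p$ with $n_0\le p\le2n_0$, and a map $e\colon\FF_p\to[1,n_0]$ that takes each value at most twice. Fix an integer $r\ge2/\delta$. Let $h_0,\dots,h_{D-1}$ be all $D=p^r$ linear maps $\FF_p^r\to\FF_p$. For each $x\in\FF_p^r$, let $\sigma_x$ be the concatenation of the translated curves
\[
\tau_{A_{e(h_j(x))}}+20j,\qquad j=0,\dots,D-1.
\]
The instance consists of these $n=p^r$ curves, with $\ell=D\ell_0$. It has polynomial size. To make the curves pairwise distinct, we prepend the vertex $-i/n$ to the $i$-th of them.

If the formula is satisfiable, concatenate the curves $c^*+20j$. The result has at most $\ell$ vertices, and its first vertex $0$ is within distance $1$ of every prepended vertex. By (a) and \eqref{eq:concat}, it is within discrete distance $1$ of every $\sigma_x$.

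Let the formula be unsatisfiable, let $|c|\le C\ell$, and put $G=\{x:\dF(c,\sigma_x)<3\}$. We may assume $G\ne\emptyset$. The intervals $(20j-6,20j)$ are disjoint. So for at least half of all $j$, the curve $c$ has at most $2C\ell_0$ vertices in the $j$-th interval. Fix such a $j$. All vertices of $\sigma_x$ before its $j$-th part are at most $20j$. Hence $c-20j$ serves $A_{e(h_j(x))}$ for every $x\in G$. By (b), $|h_j(G)|\le2\cdot n_0/4\le p/2$.

Draw $x,x'\in G$ and $j$ independently and uniformly. For fixed $j$, the probability of $h_j(x)=h_j(x')$ is at least $1/|h_j(G)|$. This is at least $1/p$ for all $j$, and at least $2/p$ for half of them. For fixed $x\ne x'$, the probability is exactly $1/p$. Thus
\[
\frac3{2p}\le\Pr[h_j(x)=h_j(x')]\le\frac1p+\frac1{|G|},
\]
and $|G|\le2p\le p^2\le n^\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Use the instances of Theorem~\ref{thm:main} with $\delta=\eps/2$. By increasing the constant $r$ in its proof, we may assume $kn^{-\eps/2}<\eps/3$. Run the algorithm, and count the inputs that have continuous distance less than $3$ from some returned center.

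In the first case of the theorem, the optimal center cost is at most $1$ and the optimal median cost is at most $n$, under both distances. A $(3-\eps)$-approximation of either objective therefore makes the count at least $\eps n/3$. In the second case, the count is at most $kn^{1-\eps}n^\delta<\eps n/3$. So the count distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eth}]
Use the curves $\tau_{A_1},\dots,\tau_{A_{n_0}}$ from the proof of Theorem~\ref{thm:main}, made distinct in the same way, with $\eps_0=\eps/(4k)$, $C_0=C$ and $\ell=\ell_0$. By (a) and (b), the count from the previous proof is at least $\eps n_0/3$ if the formula is satisfiable, and at most $\eps n_0/4$ otherwise. Since $\ell\le N^{1+o(1)}$, the algorithm would decide 3-SAT in time $2^{o(N)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Fix any $k$ centers of complexity at most $\ell$, and assign each input to a nearest one. If $\tau$ and $\tau'$ are both assigned to $c$, then
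\begin{equation}\label{eq:pair}
\dist(\tau',S(\tau))\le\dist(\tau',c)+\gamma\dist(\tau,c).
\end{equation}

For the first item, let $\rho$ be the center cost of the fixed solution. In each of $k$ rounds, pick an input $\tau$ that is farthest from the centers opened so far, arbitrarily in the first round, and open $S(\tau)$. Suppose that some pick lies in the same cluster as an earlier one. By \eqref{eq:pair}, its distance to the open centers is at most $(1+\gamma)\rho$, and this is the largest such distance. If no such pick exists, every cluster contains a pick, and \eqref{eq:pair} gives the same bound for every input.

For the second item, try all sets of at most $k$ inputs. One of them contains, from each nonempty cluster, a member $\tau$ closest to its center $c$. For this set, \eqref{eq:pair} is at most $(1+\gamma)\dist(\tau',c)$ for every member $\tau'$. For the third item, sum \eqref{eq:pair} over $\tau'$ and average over $\tau$.
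\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplify}]
We first approximate the best single segment for a curve $\kappa=(v_1,\dots,v_p)$ with $2\le p\le m$. For $z=(a,b)\in\RR^{2d}$ and $\lambda\in[0,1]$, let
\[
g_{i,\lambda}(z)=\|(1-\lambda)a+\lambda b-v_i\|.
\]
This function of $z$ is convex and $1$-Lipschitz. A matching of the vertices of $\kappa$ extends linearly to its edges. So the distance between $\kappa$ and the segment $z$ is the minimum of $\max_ig_{i,\lambda_i}(z)$ over $0=\lambda_1\le\dots\le\lambda_p=1$. By compactness, some $z^*=(a^*,b^*)$ and $\lambda_1,\dots,\lambda_p$ attain the overall minimum $r^*$.

Put $z_0=(v_1,v_p)$ and compute $r=\dF(\kappa,z_0)$. Both $\|a^*-v_1\|$ and $\|b^*-v_p\|$ are at most $r^*$. Hence $r^*\le r\le2r^*$, $\|z_0-z^*\|^2\le2r^2$, and $g_{i,\lambda_i}(z_0)\le2r$. If $r=0$ we return $z_0$. Otherwise compute the real intervals
\[
I_i=\{\lambda\in[0,1]:g_{i,\lambda}(z_0)\le2r\}.
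\]
Then $\lambda_i\in I_i$, and the length of $I_i$ satisfies $|I_i|\le1$ and $|I_i|\cdot\|v_p-v_1\|\le4r$. Divide $I_i$ into $\lceil32/\eps\rceil$ equal pieces, and let $\lambda'_i$ be a grid point nearest to $\lambda_i$. Put $\eta=\eps r/4$.

Consider $z=(a,b)$ with $\|z-z^*\|^2\le2r^2$. Then $\|b-a\|\le\|v_p-v_1\|+4r$, and therefore
\[
|g_{i,\lambda'_i}(z)-g_{i,\lambda_i}(z)|\le\frac\eps{64}\,|I_i|\cdot\|b-a\|\le\frac\eta2 .
\]
The same bound holds at $z^*$. Suppose that $\dF(\kappa,z)>r^*+2\eta$. Then $g_{i,\lambda_i}(z)>r^*+2\eta$ for some $i$, and $g=g_{i,\lambda'_i}$ satisfies $g(z)-g(z^*)>\eta$. In particular $g(z)>0$, so $g$ is differentiable at $z$. By convexity,
\[
\|z-\eta\nabla g(z)-z^*\|^2\le\|z-z^*\|^2-2\eta\bigl(g(z)-g(z^*)\bigr)+\eta^2\le\|z-z^*\|^2-\eta^2 .
\]
Starting at $z_0$, at most $2r^2/\eta^2=32/\eps^2$ such steps thus lead to a segment at distance at most $r^*+2\eta\le(1+\eps)r^*$ from $\kappa$. A step is determined by an index $i$ and a grid point of $I_i$. We try all sequences of at most $32/\eps^2$ steps, abandon those that meet a point with $g=0$, and return the best segment found. This takes time $d\,(m/\eps)^{O(1/\eps^2)}$.

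We do this for every group of consecutive vertices of $\tau$. A single vertex represents itself. By dynamic programming, we find a partition of the vertex sequence into at most $\ell-1$ groups that minimizes the largest computed error. Let $\sigma$ be the concatenation of the corresponding segments. Then $|\sigma|\le2\ell-2$, and by \eqref{eq:concat} the distance $\dF(\tau,\sigma)$ is at most this largest error.

Now let $|c|\le\ell$ and $\rho>\dF(\tau,c)$, and take a matching of $\tau$ and $c$ with all distances at most $\rho$. Group the vertices of $\tau$ by the edge of $c$ on which their partner lies, breaking ties towards the earlier edge. There are at most $\ell-1$ groups, and each is within distance $\rho$ of a subsegment of its edge. Hence $\dF(\tau,\sigma)\le(1+\eps)\rho$. Letting $\rho$ decrease to $\dF(\tau,c)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
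Under $\dF$, let $S(\tau)$ be the curve from Theorem~\ref{thm:simplify}. Under $\ddF$, a traversal of cost $\rho$ with a curve of complexity $\ell$ partitions the vertices of $\tau$, by their first partners, into at most $\ell$ consecutive groups. Each group lies in a ball of radius $\rho$. We therefore run the same dynamic program with at most $\ell$ groups, and represent each group by the center of a $(1+\eps)$-approximate smallest enclosing ball. Such a ball can be computed in time $O(md/\eps^2)$ \citep{BC03}.

In both cases $\dist(S(\tau),c)\le\dist(S(\tau),\tau)+\dist(\tau,c)\le(2+\eps)\dist(\tau,c)$ whenever $|c|\le\ell$. Now apply Lemma~\ref{lem:cluster}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
For sequences of reals, write $w'\preceq w$ if $\ddF(w',c)\le\ddF(w,c)$ for all $c$ with $|c|\le\ell$. This relation is transitive. It is also compatible with concatenation, because a traversal of $u\circ v$ and $c$ splits into traversals of $u$ with a prefix of $c$ and of $v$ with a suffix of $c$, and these can be replaced separately.

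We claim that every $w$ with at most $K$ distinct values has some $w'\preceq w$ with $|w'|\le(8\ell)^{K-1}$. If $w$ is constant, one vertex suffices. Otherwise let $a<b$ be its smallest and largest values. Repeatedly cut off the shortest prefix that contains both $a$ and $b$. This gives $w=u_1\circ\dots\circ u_r\circ u_{r+1}$, where $u_{r+1}$ misses $a$ or $b$ and may be empty. If $r\le2\ell$, put $\tilde w=w$. If $r>2\ell$, obtain $\tilde w$ by replacing $u_{\ell+1}\circ\dots\circ u_{r-\ell}$ with the zigzag $(a,b,\dots,a,b)$ of length $2\ell$.

We show $\tilde w\preceq w$ in the second case. Take a traversal of cost $\rho$ of $w$ and a curve $c=(c_1,c_2,\dots)$ with $|c|\le\ell$. Along $w$, the index of the first partner changes at most $\ell-1$ times. So there is $i\le\ell$ such that all vertices of $u_i$ are paired with one vertex $c_j$. Likewise there is $i'$ with $r-\ell<i'\le r$ such that all vertices of $u_{i'}$ are paired with one vertex $c_{j'}$, and $j\le j'$. Both $c_j$ and $c_{j'}$ are then within $\rho$ of every real number between $a$ and $b$. In particular $b-a\le2\rho$.

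Each of $c_{j+1},\dots,c_{j'-1}$ is within $\rho$ of a number between $a$ and $b$, and thus within $\rho$ of $a$ or of $b$. Label each of them accordingly, and merge equal consecutive labels. The result is an alternating, possibly empty, sequence of length at most $\ell$. It occurs contiguously in the inserted zigzag, and we match these vertices of $c$ there. We keep the old traversal up to the pair formed by $c_j$ and the first vertex of $u_i$, and from the pair formed by $c_{j'}$ and the first vertex of $u_{i'}$ onwards. The remaining vertices of $\tilde w$ are matched with $c_j$ before the occurrence and with $c_{j'}$ after it. This traversal has cost at most $\rho$, so $\tilde w\preceq w$.

At most $2\ell+1$ factors $u_i$ remain in $\tilde w$. Each consists of a sequence with at most $K-1$ distinct values, followed by at most one more vertex. We shorten these sequences by induction. With $H=(8\ell)^{K-2}$, the total length is at most $(2\ell+1)(H+1)+2\ell\le8\ell H$. This proves the claim. The recursion has depth at most $K$, and the calls on each level work on disjoint parts of $w$. So it takes time polynomial in $|w|$, $K$ and $\ell$.

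Finally, use dynamic programming to partition $\tau$ into at most $\ell$ consecutive groups that minimize the largest diameter of a group. Call this diameter $2\rho^*$. As in the previous proof, $\rho^*\le\ddF(\tau,c)$ whenever $|c|\le\ell$. If $\rho^*>0$, round every vertex to a nearest multiple of $2\eps\rho^*$. Each vertex moves by at most $\eps\rho^*$, and each group now has at most $2+1/\eps$ distinct values. Apply the claim to every group, and let $\sigma$ be the concatenation of the results. Then $|\sigma|\le\ell\,(8\ell)^{1+1/\eps}$, and
\[
\ddF(\sigma,c)\le\ddF(\tau,c)+\eps\rho^*\le(1+\eps)\ddF(\tau,c)
\]
for every $c$ with $|c|\le\ell$.
\end{proof}

\end{document}
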